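\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\eps}{\varepsilon}

\title{From Smart Restarts to Tight Guarantees for Restart Mechanisms Under the Linear-Runtime Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restart mechanisms relieve the user of an estimation-of-distribution algorithm (EDA) of choosing a population size. Their analyses assume that every population size $\mu\ge\tmu$ finds the optimum within $\mu T$ evaluations with probability at least $p$, where $\tmu$ and $T$ are unknown. For a sufficiently large constant $p$, the smart-restart mechanism of Zheng and Doerr then has an expected runtime of $O(\tmu T\max\{r,1/r\})$. Here $r=b\tmu/T$ measures the mismatch of its budget factor $b$.

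We give a sequential mechanism that, for every constant $p>0$, reduces the factor $\max\{r,1/r\}$ to nearly its logarithm. We also characterize, up to constant factors, all monotone guarantees that the assumption permits.

For randomized mechanisms that know the constant $p$ and may pause runs, we determine the best worst-case guarantee including its leading constant. It is $(\gamma(p)+o(1))\,\tmu T\ln R$ if it is known that $1/R\le r\le R$, and $(\gamma(p)+o(1))\,\tmu T\ln(\tmu T)$ without such knowledge, where
\[
\gamma(p)=\min_{h>0,\ (1-p)e^h<1}\ \frac{p\,(e^h-1)}{h^2\,(1-(1-p)e^h)}.
\]
If $p$ is arbitrary and unknown, the best guarantee in terms of $T^*=\tmu T/p$ is $(\frac12+o(1))\,T^*\ln^2T^*$. The lower bounds refer to the worst heuristic satisfying the assumption, not to a particular EDA.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimation-of-distribution algorithm (EDA) keeps a probabilistic model of the search space and repeatedly moves it towards the better of its own samples. The population size $\mu$ decides how much evidence goes into these moves. If $\mu$ is too small, sampling noise drives the model to wrong values. This effect is called genetic drift and was quantified in~\cite{DZ20}. If $\mu$ is large, progress is slow.

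Many runtime results for EDAs therefore have the same shape. There are numbers $\tmu$, $T$, and $p$ such that a run with any $\mu\ge\tmu$ finds the optimum within $\mu T$ fitness evaluations with probability at least $p$. Following~\cite{ZD23}, we call this Assumption~(L). A user who knew $\tmu$ and $T$ could repeat such runs and would need at most $T^*=\tmu T/p$ evaluations in expectation. This work determines the price of not knowing these numbers.

Trying growing population sizes is an established remedy, see Harik and Lobo~\cite{HL99} and Auger and Hansen~\cite{AH05}. Doerr~\cite{Doe21} analyzed it under Assumption~(L). His mechanism runs the population sizes $1,2,4,\dots$ in parallel and, for $p\ge 3/4$, has an expected runtime of at most $6\tmu T(\log_2(\tmu T)+3)$.

Zheng and Doerr~\cite{ZD23} proposed the sequential smart-restart mechanism. It stops a run after $b\mu^2$ evaluations, when genetic drift becomes likely, and then multiplies $\mu$ by a factor $U$. For constants $U>1$ and $p>1-U^{-2}$, their main theorem gives an expected runtime of
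\begin{equation}\label{eq:old}
O\big(\max\{b\tmu^2,\,T^2/b\}\big)=O\big(\tmu T\max\{r,1/r\}\big),\qquad r:=b\tmu/T .
\end{equation}
This removes the logarithmic factor when $b$ fits the problem, but the loss grows linearly with the \emph{mismatch} $r$ or $1/r$. To the best of our knowledge, these two are the best published guarantees under Assumption~(L).

Related questions have been studied in other models. For a single algorithm without a parameter, Luby, Sinclair, and Zuckerman~\cite{LSZ93} showed that not knowing the runtime distribution costs a logarithmic factor. Scaman~\cite{Sca23} refined their upper bound using summable weights. Sch\"onenberger and Beyer~\cite{SB25} study an unknown threshold for the population size when success above the threshold is certain and all runs take the same number of generations. This is close to online bidding~\cite{CKNY08}. In our setting the threshold and the run length are both unknown, and a run can fail even when both are large enough.

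\textbf{Our contribution:}
We first improve~\eqref{eq:old}. Let $\log$ be the binary logarithm and $\varphi(x)=(x+1)\log^2(x+2)$. We give a deterministic sequential mechanism with the single hyperparameter $b$ that, for every $p\in(0,1]$, has an expected runtime of
\[
O\Big(\frac{\tmu T}{p}\,\varphi\big(\log\tfrac1p\big)\,
\min\big\{\varphi(|\log r|),\ \varphi(\log T),\ \log(2\tmu T)\big\}\Big)
\]
under Assumption~(L) (Theorem~\ref{thm:general}). For constant $p$, this is never of larger order than either previous guarantee, and its dependence on the mismatch is exponentially better than in~\eqref{eq:old}. The assumption is only needed for $\mu\le2\tmu$.

Next we show that a monotone guarantee $G(\tmu,T,1/p)$ can be achieved up to a constant factor if and only if $O(t)$ integer triples satisfy $G\le t$ (Theorem~\ref{thm:count}). In particular, the functions that can replace $\varphi$ in the terms for $r$ and $p$ must have summable reciprocals (Corollary~\ref{cor:sum}).

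Our main result is the optimal leading constant for every fixed and known $p\in(0,1]$, among randomized mechanisms that may pause and resume runs (Theorems~\ref{thm:upper} and~\ref{thm:lower}). If $b$ is known to be right up to a factor of $R$, then the best worst-case guarantee is
\[
(\gamma(p)+o(1))\,\tmu T\ln R\qquad(R\to\infty),
\]
whereas~\eqref{eq:old} gives $O(\tmu TR)$. With no information on the mismatch, $\ln R$ is replaced by $\ln(\tmu T)$. The constant $\gamma(p)$ is defined in~\eqref{eq:gamma}. We have $\gamma(1)\approx1.54$ and $\gamma(3/4)\approx3.12$, while the bound of~\cite{Doe21} has the constant $6/\ln2\approx8.66$.

The hard part is the lower bound for $p<1$, since a mechanism can insure itself against failures by an arbitrary arrangement of overlapping runs. We control all such arrangements with a potential function on a sorted list of the runs.

When $p$ is arbitrary and unknown, the best guarantee in terms of $T^*$ is $(\frac12+o(1))\,T^*\ln^2T^*$ (Theorem~\ref{thm:unknown}). All our lower bounds describe what can be derived from Assumption~(L). They do not exclude better mechanisms that exploit further properties of a specific EDA.

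Section~\ref{sec:pre} fixes the model and Section~\ref{sec:mech} describes our mechanisms. Section~\ref{sec:theory} contains the analyses and applications to classic benchmarks. Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Algorithms}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, and we set $0^0=1$. Let $\calA$ be a randomized search heuristic with a parameter $\mu\in\N$ that maximizes a function $f:\{0,1\}^n\to\R$. We write $\calA(\mu)$ for a run with parameter $\mu$. Different runs use independent randomness.

\textbf{Assumption (L)~\cite{Doe21,ZD23}:} There are $\tmu,T\in\N$ and $p\in(0,1]$ such that, for every $\mu\ge\tmu$, the run $\calA(\mu)$ evaluates an optimum of $f$ within its first $\mu T$ evaluations with probability at least $p$.

Non-integral values of $\tmu$ and $T$ can be rounded up. Throughout, $q=1-p$, $T^*=\tmu T/p$, and $r=b\tmu/T$.

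A \emph{mechanism} spends evaluations one at a time. It gives each evaluation either to a new run, whose parameter it chooses, or to a run started earlier. Its decisions may be random and may depend on all search points and fitness values seen so far. It has no other access to $\calA$ or $f$. A mechanism is \emph{sequential} if it never returns to an earlier run.

The \emph{runtime} is the total number of evaluations until an optimum is evaluated. For a given mechanism, $W(\tmu,T,p)$ denotes the supremum of its expected runtime over all $\calA$ and $f$ that satisfy~(L) with these values.

\subsection{The Threshold Heuristic}

All our lower bounds use one family of instances. Let $f$ be one on $1^n$ and zero elsewhere. A run of the \emph{threshold heuristic} for $(\tmu,T,p)$ always evaluates $0^n$, with one exception: if $\mu\ge\tmu$, then its $(\mu T)$-th search point is $1^n$ with probability $p$. This heuristic satisfies~(L).

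The \emph{idle execution} of a mechanism is its execution with a heuristic that only ever evaluates $0^n$. Consider its first $\lfloor t\rfloor$ evaluations. Let $\mu_i$ be the parameter of the $i$-th run and $B_i\ge1$ the number of these evaluations that this run receives. For $x,y\in\N$, let
\[
N_t(x,y)=|\{i\mid \mu_i\ge x,\ B_i\ge\mu_i y\}| .
\]
These numbers depend only on the random bits of the mechanism.

\begin{lemma}\label{lem:idle}
We have $\sum_{x,y\in\N}N_t(x,y)\le t$. The runtime $X$ on the threshold heuristic for $(\tmu,T,p)$ satisfies $\Pr[X>t]=E[q^{N_t(\tmu,T)}]$.
\end{lemma}

\begin{proof}
Run $i$ is counted for exactly $\mu_i\lfloor B_i/\mu_i\rfloor\le B_i$ pairs $(x,y)$, which gives the first claim. For the second, fix the random bits of the mechanism. Until the optimum appears, the execution equals the idle one. Hence $X>t$ holds exactly if all $N_t(\tmu,T)$ independent chances of evaluating $1^n$ are missed.
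\end{proof}

This heuristic shows that the weaknesses of~\eqref{eq:old} belong to the smart-restart mechanism itself, which starts at $\mu=2$. For $\tmu>2$, the last run with $\mu<\tmu$ wastes $\Omega(b\tmu^2)$ evaluations. A successful run needs $b\mu^2\ge\mu T$, and so takes $\mu T\ge T^2/b$ evaluations. For $p\le1-U^{-2}$, the expected runtime is infinite because $\sum_m(qU^2)^m$ diverges.

\section{The Restart Mechanisms}\label{sec:mech}

Our first mechanism, Algorithm~\ref{alg:seq}, is sequential. A triple $(i,j,k)\in\N_0^3$ stands for the guess that $\tmu\approx2^i$, $T\approx2^j$, and $p\approx2^{-k}$. A function $H:\N_0^3\to[1,\infty]$ says from which time on each guess is tried. The \emph{robust smart-restart mechanism} with budget factor $b>0$ uses
\[
H_b(i,j,k)=2^{i+j+k}\,\varphi(k)\,\min\big\{\varphi(|i-j+\log b|),\ \varphi(j),\ i+j+1\big\}.
\]
The first term of the minimum favors runs whose budget is close to $b\mu^2$, but no budget is excluded. Sharing time according to summable weights goes back to Levin~\cite{Lev73}. It was used for restarts in~\cite{Sca23,ACN23}, and the form of our minimum follows~\cite[Theorem~4]{Sca23}.

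\begin{algorithm}[!ht]
\caption{Sequential restarts with schedule $H$}\label{alg:seq}
\begin{algorithmic}[1]
\FOR{phase $\ell=0,1,2,\dots$}
\FORALL{$(i,j,k)\in\N_0^3$ with $H(i,j,k)\le2^\ell$}
\STATE Perform $2^k$ new runs $\calA(2^i)$ with $2^{i+j}$ evaluations each
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our second mechanism, Algorithm~\ref{alg:par}, knows $p$. Let
\begin{equation}\label{eq:gamma}
\gamma=\gamma(p)=\min\Big\{\frac{p\,(e^h-1)}{h^2\,(1-qe^h)}\ \Big|\ h>0,\ qe^h<1\Big\}.
\end{equation}
The minimum exists because the expression tends to infinity at both ends of the range. From now on, $h$ denotes a minimizer, so that $e^h$ takes the role of the update factor $U$. Numerically, $e^h\approx1.94$ for $p=3/4$ and $e^h\approx4.92$ for $p=1$.

A run with parameter $\mu$ has a starting time $\alpha(\mu)$ and a budget $\beta(\mu)$. We use two variants.
\begin{itemize}
\item The \emph{budgeted variant}, for $b>0$ and $R\ge16$, has $\alpha(\mu)=b\mu^2/(R\ln R)$ and $\beta(\mu)=\lfloor bR\mu^2\rfloor$.
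\item The \emph{budget-free variant} has $\alpha(\mu)=\mu$ and $\beta(\mu)=\infty$.
\end{itemize}

\begin{algorithm}[!ht]
\caption{Randomly shifted parallel runs}\label{alg:par}
\begin{algorithmic}[1]
\STATE Choose $\xi\in[0,1)$ uniformly. For $j\in\N_0$, let $\nu_j=e^{(j+\xi)h}$ and $\mu_j=\lfloor\nu_j\rfloor$
\FOR{round $x=1,2,\dots$}
\FORALL{$j\in\N_0$ with $\alpha(\mu_j)\le x$}
\STATE Start or resume run $j$, with parameter $\mu_j$, until it has used $\min\{x,\beta(\mu_j)\}$ evaluations in total
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:par} combines the parallel runs of~\cite{Doe21}, the quadratic budgets of~\cite{ZD23}, and the random shift known from online search and bidding~\cite{KRT96,CKNY08}. The number $2\gamma(1)\approx3.088$ already appears in~\cite{KRT96} for the search on many paths.

\section{Theoretical Analyses}\label{sec:theory}

\subsection{A General Performance Guarantee}

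We start with a bound for arbitrary schedules.

\begin{lemma}\label{lem:engine}
Let $H:\N_0^3\to[1,\infty]$ and $C>0$ satisfy
\begin{equation}\label{eq:load}
\sum_{(i,j,k):\,H(i,j,k)\le t}2^{i+j+k}\le Ct\qquad\text{for all }t>0 .
\end{equation}
If $\calA(2^i)$ finds the optimum within $2^{i+j}$ evaluations with probability at least $2^{-k}$, then Algorithm~\ref{alg:seq} has an expected runtime of at most $10\,C\,H(i,j,k)$.
\end{lemma}

\begin{proof}
We may assume $H(i,j,k)<\infty$. Let $\ell_0=\lceil\log H(i,j,k)\rceil$. Phase $\ell$ costs at most $C2^\ell$ evaluations. Each phase $\ell\ge\ell_0$ fails with probability at most $(1-2^{-k})^{2^k}\le1/e$, independently of the others. So the expected runtime is at most
\[
C2^{\ell_0}+\sum_{m\ge0}e^{-m}C2^{\ell_0+m}\le5\,C\,2^{\ell_0}\le10\,C\,H(i,j,k).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $b>0$ and $p\in(0,1]$. Suppose that the condition of Assumption~(L) holds for all $\mu$ with $\tmu\le\mu\le2\tmu$. Then the robust smart-restart mechanism has an expected runtime of
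\[
O\Big(\frac{\tmu T}{p}\,\varphi\big(\log\tfrac1p\big)\,
\min\big\{\varphi(|\log r|),\ \varphi(\log T),\ \log(2\tmu T)\big\}\Big),
\]
where the implicit constant is absolute.
\end{theorem}

\begin{proof}
Let $\Phi=\sum_{x\in\N_0}1/\varphi(x)<\infty$. We verify~\eqref{eq:load} separately for the three terms of the minimum in $H_b$.

For the first term, fix $k$ and $d=i-j$. The summands $2^{i+j+k}$ are distinct powers of two, each at most $t/(\varphi(k)\varphi(|d+\log b|))$. So they add up to at most twice this bound. Since $\sum_{d\in\Z}1/\varphi(|d+\log b|)\le2\Phi$, the total over $k$ and $d$ is at most $4\Phi^2t$. For the second term, fixing $k$ and $j$ gives a total of at most $2\Phi^2t$ in the same way.

For the third term, fix $k$. If the triples with $i+j=s$ are counted, they contribute $(s+1)2^{s+k}\le t/\varphi(k)$. This contribution at least doubles when $s$ grows by one, so the total is at most $2\Phi t$. Hence~\eqref{eq:load} holds with $C=6\Phi^2+2\Phi$.

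Now apply Lemma~\ref{lem:engine} with $i=\lceil\log\tmu\rceil$, $j=\lceil\log T\rceil$, and $k=\lceil\log(1/p)\rceil$. We have $2^{i+j+k}\le8T^*$, $|i-j+\log b|\le|\log r|+1$, and $i+j+1\le3\log(2\tmu T)$. The claim follows from $\varphi(x+1)=O(\varphi(x))$.
\end{proof}

If $p$ is known, we can replace $\varphi(k)$ in $H_b$ by $\varphi(|k-\lceil\log(1/p)\rceil|)$. This at most doubles $C$ and removes the factor $\varphi(\log\frac1p)$.

When~(L) is only known for a bounded range of $\mu$, the guarantee of \cite[Theorem~3]{ZD23} holds outside an exceptional event. Theorem~\ref{thm:general} needs no such exception. On the other hand, we have not optimized its constant, and for $r$ close to one the explicit bound of~\cite{ZD23} can be smaller by a constant factor.

\subsection{A Characterization of the Achievable Guarantees}

The next result shows that, up to a constant factor, Algorithm~\ref{alg:seq} can match every mechanism. Since $W(\tmu,T,1/z)$ is non-decreasing in $\tmu$, $T$, and $z$, it is natural to regard monotone guarantees.

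\begin{theorem}\label{thm:count}
Let $G:\N^3\to[1,\infty]$ and $D_t=\{(x,y,z)\in\N^3\mid G(x,y,z)\le t\}$.
\begin{enumerate}
\item If some mechanism satisfies $W(x,y,1/z)\le G(x,y,z)$ on $\N^3$, then $|D_t|\le4t$ for all $t>0$.
\item If $G$ is non-decreasing in each argument and $|D_t|\le Ct$ for all $t>0$, then a deterministic sequential mechanism satisfies $W(x,y,1/z)\le640\,C\,G(x,y,z)$ on $\N^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(x,y,z)\in D_t$ and let $X$ be the runtime on the threshold heuristic for $(x,y,1/z)$. Markov's inequality, Lemma~\ref{lem:idle}, and Bernoulli's inequality give
\[
\tfrac12\le\Pr[X\le2t]\le E[N_{2t}(x,y)]/z .
\]
So at most $2E[N_{2t}(x,y)]$ values of $z$ occur with a given pair $(x,y)$. Summing over $(x,y)$ with Lemma~\ref{lem:idle} yields $|D_t|\le4t$.

(ii) Let $H(i,j,k)=G(2^{i-1},2^{j-1},2^{k-1})$ for $i,j,k\ge1$, and $H(i,j,k)=\infty$ otherwise. If $H(i,j,k)\le t$, then $D_t$ contains all integer points of
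\[
(2^{i-2},2^{i-1}]\times(2^{j-2},2^{j-1}]\times(2^{k-2},2^{k-1}],
\]
and there are at least $2^{i+j+k}/64$ of them. These boxes are disjoint, so~\eqref{eq:load} holds with the constant $64C$. Given $(x,y,z)$, let $2^i$, $2^j$, $2^k$ be the smallest powers of two strictly larger than $x$, $y$, $z$. Then $H(i,j,k)\le G(x,y,z)$, and Lemma~\ref{lem:engine} gives the claim.
\end{proof}

For losses that depend only on the mismatch and the success probability, the criterion becomes a summability condition.

\begin{corollary}\label{cor:sum}
Let $b>0$ and $\chi:\Z\times\N_0\to[1,\infty]$. There are a mechanism and a constant $C$ with
\[
W(\tmu,T,p)\le C\,T^*\,\chi\big(\lfloor\log r\rfloor,\lfloor\log\tfrac1p\rfloor\big)\qquad\text{for all }\tmu,T,p
\]
if and only if $\sum_{d,k}1/\chi(d,k)<\infty$.
\end{corollary}

\begin{proof}
Suppose the mechanism exists, with $C\ge1$, and let $G(x,y,z)$ be the stated bound for $(x,y,1/z)$. The region of all $x,y>0$ with $xy\le v$ and $2^d\le bx/y<2^{d+1}$ is a dilate of a fixed bounded region and has area $\frac v2\ln2$. So it contains $(1+o(1))\frac v2\ln2$ integer points as $v\to\infty$.

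We use this with $v=t/(Cz\chi(d,k))$ for each integer $z\in[2^k,2^{k+1})$. The reciprocals of these $z$ add up to at least $\frac12$. So a pair $(d,k)$ contributes at least $(1-o(1))\,t\ln2/(4C\chi(d,k))$ elements to $D_t$ as $t\to\infty$. By Theorem~\ref{thm:count}(i), every finite partial sum of $\sum1/\chi$ is at most $16C/\ln2$.

Conversely, let $H(i,j,0)=\infty$ and, for $k\ge1$,
\[
H(i,j,k)=2^{i+j+k}\min\{\chi(d,k-1)\mid d\in\Z,\ |d-(i-j+\log b)|\le2\}.
\]
Each $d$ occurs for at most five values of $i-j$. As in the proof of Theorem~\ref{thm:general}, condition~\eqref{eq:load} holds with the constant $10\sum1/\chi$. Now apply Lemma~\ref{lem:engine} with $i=\lceil\log\tmu\rceil$, $j=\lceil\log T\rceil$, and $k=\lfloor\log(1/p)\rfloor+1$.
\end{proof}

For example, no mechanism attains Theorem~\ref{thm:general} with $(x+1)\log(x+2)$ in place of $\varphi(x)$ in the term for $r$ or in the term for $p$.

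\subsection{The Optimal Leading Constant}

In this subsection $p\in(0,1]$ is fixed, and implicit constants depend only on $p$. With $h$ the minimizer in~\eqref{eq:gamma}, let
\[
\theta=qe^h,\qquad\kappa=\frac{p\,(e^h-1)}{1-\theta}=\gamma h^2 .
\]

\begin{lemma}\label{lem:h}
We have $\kappa+p=\dfrac{p^2e^h}{1-\theta}$, \ $\dfrac{\kappa+p}{1-\theta}=\dfrac{2\kappa}{h}$, \ and \ $\theta<e^{-h}$.
\end{lemma}

\begin{proof}
The first identity follows from $e^h-\theta=pe^h$. At the minimizer, the logarithmic derivative of the expression in~\eqref{eq:gamma} vanishes, that is,
\[
\frac2h=\frac{e^h}{e^h-1}+\frac{\theta}{1-\theta}=\frac{pe^h}{(e^h-1)(1-\theta)} .
\]
Multiplying by $\kappa$ gives the second identity. If $\theta\ge e^{-h}$, then the middle expression is at least $\frac{e^h+1}{e^h-1}=\coth(h/2)>2/h$, a contradiction.
\end{proof}

The last claim says that $U=e^h$ automatically satisfies the condition $p>1-U^{-2}$ of~\cite{ZD23}.

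We note that $p\gamma(p)\to4$ as $p\to0$. Indeed, inserting $-\ln(1-p/2)$ for $h$ in~\eqref{eq:gamma} gives $\gamma\le4/p$. For $p<1$, the estimates $e^h-1\ge h$ and $1-qe^h\le\ln(1/q)-h$ give $\gamma\ge4p/\ln^2(1/q)$.

\subsubsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~(L) holds with a fixed $p\in(0,1]$, and run Algorithm~\ref{alg:par} with this $p$.
\begin{enumerate}
\item If $R\ge16$ and $1/R\le r\le R$, then the budgeted variant has an expected runtime of at most $(\gamma(p)\ln R+O(\ln\ln R))\,\tmu T$.
\item The budget-free variant has an expected runtime of at most $(\gamma(p)\ln(\tmu T)+O(1))\,\tmu T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j_0$ be minimal with $\nu_{j_0}\ge\tmu$. Then $\nu_{j_0}=\tmu e^{\eta h}$ with $\eta$ uniform in $[0,1)$. Since $\tmu$ is an integer, $\mu_j\ge\tmu$ for all $j\ge j_0$.

Let $j^*=j_0+J$ be the first index $j\ge j_0$ such that run $j$, if continued long enough, finds the optimum within $\mu_jT$ evaluations. By~(L), $\Pr[J\ge m\mid\xi]\le q^m$. With $Y=(\eta+J)h$, we have $\mu_{j^*}\le\tmu e^Y$ and
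\begin{equation}\label{eq:mom}
E[e^Y]\le\frac{e^h-1}{h}\cdot\frac{p}{1-\theta}=\gamma h,
\qquad
E[e^{2Y}]\le\frac{pe^{2h}}{1-\theta e^h}=O(1).
\end{equation}
The second estimate uses $\theta e^h<1$ from Lemma~\ref{lem:h}. We shall also use $\nu_j\le2\mu_j$.

(i) Consider the end of round $x$. For the started runs with $bR\mu_j^2>x$, the parameter $\mu_j$ lies in an interval whose endpoints have the ratio $R\sqrt{\ln R}$. So there are at most $1+\ln(2R\sqrt{\ln R})/h$ of them, and each has used at most $x$ evaluations. Every other started run has used at most $bR\nu_j^2\le4x$ evaluations. The numbers $bR\nu_j^2$ form a geometric sequence, so these runs have used $O(x)$ evaluations together. Hence the first $x$ rounds cost at most $x\,(\frac1h\ln R+O(\ln\ln R))$.

From $r\ge1/R$ we obtain $\beta(\mu_{j^*})\ge\mu_{j^*}T$, and from $r\le R$ we obtain $\alpha(\mu_{j^*})\le\tmu Te^{2Y}/\ln R$. The number of rounds is therefore at most
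\[
\max\{\mu_{j^*}T,\lceil\alpha(\mu_{j^*})\rceil\}\le\mu_{j^*}T+\alpha(\mu_{j^*})\le\tmu T\Big(e^Y+\frac{e^{2Y}}{\ln R}\Big).
\]
By~\eqref{eq:mom}, its expectation is at most $\tmu T(\gamma h+O(1/\ln R))$. Multiplying the two estimates gives the claim.

(ii) The first $x$ rounds cost at most $x(1+\ln(2x)/h)$, and at most $\mu_{j^*}T\le\tmu Te^Y$ rounds are needed. So the expected runtime is at most
\[
\tmu T\,E\Big[e^Y\Big(1+\frac{\ln(2\tmu T)+Y}{h}\Big)\Big].
\]
The claim follows from~\eqref{eq:mom} and $Ye^Y\le e^{2Y}$.
\end{proof}

\subsubsection{The Lower Bound}

We now show that both leading terms are best possible. The mechanisms below may depend on $p$, $b$, and $R$.

\begin{theorem}\label{thm:lower}
Let $p\in(0,1]$ and $0<\rho<\gamma(p)$.
\begin{enumerate}
\item There is an $R_0=R_0(p,\rho)$ such that for all $R\ge R_0$, all $b>0$, and every mechanism, there are arbitrarily large $\tmu,T$ with $1/R\le r\le R$ and $W(\tmu,T,p)>\rho\,\tmu T\ln R$.
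\item For every mechanism, there are arbitrarily large $\tmu,T$ with $W(\tmu,T,p)>\rho\,\tmu T\ln(\tmu T)$.
\end{enumerate}
\end{theorem}

As is usual in online search, we average over instances that are uniformly distributed on a logarithmic scale. The new step is an exact trade-off between the cost of any family of runs and the weighted probability that all of them fail (Lemma~\ref{lem:static}). To prove it, we lower the threshold $\tmu$ continuously and keep the runs above the threshold in a list, sorted by $B_i/\mu_i$. A potential on this list is paid for by the runs that enter. Its decrease then bounds the benefit that the mechanism draws from these runs.

The potential is built from the following functions. For $k\in\N$ and $s\in\R$, let
\[
c_k=(\kappa+p)\theta^{k-1},\qquad g_k(s)=c_k-pq^{k-1}e^{-s},\qquad\psi_k(s)=\sup_{j\ge k}g_j(s).
\]
By Lemma~\ref{lem:h}, $\sum_kc_k=2\kappa/h$. Since $g_j(s)\to0$ as $j\to\infty$, we have
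\begin{equation}\label{eq:psi}
c_1\ge\psi_1\ge\psi_2\ge\dots\ge0\qquad\text{and}\qquad\psi_k\ge g_k .
\end{equation}

\begin{lemma}\label{lem:pot}
For all $s\in\R$, we have $\Psi(s):=\int_{-\infty}^s\psi_1(u)\,du\le\kappa e^s$.
\end{lemma}

\begin{proof}
The definitions and Lemma~\ref{lem:h} give
\[
g_k(s)-g_{k+1}(s)=p^2q^{k-1}(e^{kh}-e^{-s}),\qquad g_{k+1}(s-h)=\theta g_k(s).
\]
By the first identity, $\psi_1=g_1$ on $[-h,\infty)$ and $\psi_1=g_k$ on $[-kh,-(k-1)h]$. By the second, $\psi_1(s-h)=\theta\psi_1(s)$ for $s\le0$. Consequently, $\Psi(s-h)=\theta\Psi(s)$ for $s\le0$, and
\[
\Psi(0)=\frac1{1-\theta}\int_{-h}^0g_1(u)\,du=\frac{(\kappa+p)h-p(e^h-1)}{1-\theta}=2\kappa-\kappa=\kappa .
\]

Let $\Delta(s)=\kappa e^s-\Psi(s)$. Then $\Delta(0)=0$, and $\Delta(-h)=\kappa(e^{-h}-\theta)>0$ by Lemma~\ref{lem:h}. For $s>-h$,
\[
\Delta'(s)=\kappa e^s-g_1(s)=(e^s-1)(\kappa-pe^{-s}).
\]
If $\kappa\le p$, then $\Delta'>0$ on $(-h,0)$, contradicting $\Delta(-h)>\Delta(0)$. So $\kappa>p$, and $\Delta$ increases on $[0,\infty)$. On $(-h,0)$, the sign of $\Delta'$ changes at most once, and only from positive to negative. Hence $\Delta$ attains its minimum over $[-h,0]$ at an endpoint. This shows $\Delta\ge0$ on $[-h,\infty)$.

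Finally, for $s\in[-h,0]$ and $j\in\N$, we have $\Psi(s-jh)=\theta^j\Psi(s)\le\kappa e^{s-jh}$.
\end{proof}

In the next lemma, $a_i$ and $s_i$ stand for the logarithms of the parameter and of the scaled length of run $i$.

\begin{lemma}\label{lem:static}
Let $m\in\N$ and $K>0$ satisfy $pq^{k-1}e^K\ge c_k$ for all $k\le m$. Given finitely many pairs $(a_i,s_i)\in\R^2$, let
\[
\Lambda(a,u)=|\{i\mid a_i\ge a,\ s_i-(a_i-a)\ge u\}|.
\]
Then every interval $I$ of finite length $L$ satisfies
\[
\kappa\sum_ie^{s_i}+\int_I\int_{-K}^\infty q^{\Lambda(a,u)}e^{-u}\,du\,da\ \ge\ L\sum_{k=1}^mc_k .
\]
\end{lemma}

\begin{proof}
Let $z_1(a)\ge z_2(a)\ge\dots$ be the numbers $s_i-(a_i-a)$ with $a_i\ge a$, followed by infinitely many entries $-\infty$. Then $\Lambda(a,u)<k$ is equivalent to $z_k(a)<u$. From $q^\Lambda=\sum_{k>\Lambda}pq^{k-1}$ we obtain
\begin{equation}\label{eq:mass}
M(a):=\int_{-K}^\infty q^{\Lambda(a,u)}e^{-u}\,du=\sum_{k\ge1}pq^{k-1}e^{-\max\{z_k(a),-K\}} .
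\end{equation}
We define the potential
\[
V(a)=\sum_{k=1}^mF_k(z_k(a)),\qquad F_k(z)=\int_{-K}^{\max\{z,-K\}}\psi_k(u)\,du .
\]
By~\eqref{eq:psi}, $\Psi\ge F_1\ge F_2\ge\dots\ge0$. So $V\ge0$ everywhere, and $V(a)=0$ when $a$ exceeds all $a_i$.

Away from the points $a_i$, all finite entries $z_k(a)$ have derivative one, and $V$ is Lipschitz and non-decreasing on each of the intervals between these points. If $z_k(a)>-K$, the $k$-th summand of $V$ has derivative $\psi_k(z_k(a))\ge c_k-pq^{k-1}e^{-z_k(a)}$. If $z_k(a)<-K$, it has derivative $0\ge c_k-pq^{k-1}e^K$. With~\eqref{eq:mass}, for almost all $a$,
\begin{equation}\label{eq:drift}
V'(a)\ge\sum_{k=1}^mc_k-M(a).
\end{equation}

Now let $a$ decrease from $+\infty$. When it reaches $a_i$, the value $s_i$ is inserted into the current list $(z_k)$, say at position $j$. If several $a_i$ coincide, we insert their values one after the other. For $j>m$, the potential does not change. For $j\le m$, it grows by
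\[
F_j(s_i)+\sum_{k=j}^{m-1}\big(F_{k+1}(z_k)-F_k(z_k)\big)-F_m(z_m)\le F_j(s_i)\le\kappa e^{s_i},
\]
where the last step is Lemma~\ref{lem:pot}. The potential starts at zero and stays non-negative, so its total decrease is at most the sum of these gains. Thus $\int_IV'\le\int_\R V'\le\kappa\sum_ie^{s_i}$. Integrating~\eqref{eq:drift} over $I$ completes the proof.
\end{proof}

We return to mechanisms. For $a,s\in\R$, let $X(a,s)$ be the runtime on the threshold heuristic for $(\lceil e^a\rceil,\lceil e^{s-a}\rceil,p)$.

\begin{lemma}\label{lem:band}
For every $\eps\in(0,1)$ there is a $K=K(p,\eps)>0$ with the following property. For every mechanism, every $\sigma\in\R$, every interval $I$ of finite length $L>0$, and $t=Le^\sigma/h$,
\[
t\int_I\int_{\sigma-K}^{\sigma+K}\Pr[X(a,s)>t]\,e^{-s}\,ds\,da\ \ge\ (1-\eps)\gamma L^2 .
\]
\end{lemma}

\begin{proof}
Choose $m$ with $\sum_{k\le m}c_k\ge(2-\frac\eps2)\kappa/h$. Then choose $K$ so large that Lemma~\ref{lem:static} applies and $e^{-K}\le\eps\kappa/(2h)$. This is possible also for $q=0$, since then $c_k=0$ for $k\ge2$.

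Fix the random bits of the mechanism and consider its idle execution up to time $t$. Let $a_i=\ln\mu_i$ and $s_i=\ln B_i-\sigma$. Then $\sum_ie^{s_i}\le te^{-\sigma}=L/h$. By Lemma~\ref{lem:static},
\[
\int_I\int_{-K}^{K}q^{\Lambda(a,u)}e^{-u}\,du\,da\ge\Big(2-\frac\eps2\Big)\frac{\kappa L}{h}-\frac{\kappa L}{h}-Le^{-K}\ge(1-\eps)\frac{\kappa L}{h}.
\]
By the definitions, $N_t(\lceil e^a\rceil,\lceil e^{\sigma+u-a}\rceil)\le\Lambda(a,u)$. So Lemma~\ref{lem:idle} gives $\Pr[X(a,\sigma+u)>t]\ge E[q^{\Lambda(a,u)}]$. We take expectations above, substitute $s=\sigma+u$, and multiply by $te^{-\sigma}=L/h$. Since $\kappa/h^2=\gamma$, this yields the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eps\in(0,1)$ with $(1+\eps)\rho<(1-\eps)\gamma$, and take $K$ from Lemma~\ref{lem:band}. In both parts we choose, for $\sigma\in[S,S']$, intervals $I(\sigma)$ whose length $L(\sigma)$ is positive, affine, and non-decreasing in $\sigma$. Then $t(\sigma)=L(\sigma)e^\sigma/h$ satisfies $t'\ge t$, and hence
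\[
\int_S^{S'}t(\sigma)\Pr[X(a,s)>t(\sigma)]\,d\sigma\le E[X(a,s)].
\]
Let $\Omega\subseteq\R^2$ be a region containing all rectangles $I(\sigma)\times[\sigma-K,\sigma+K]$. Integrating Lemma~\ref{lem:band} over $\sigma$ gives
\begin{equation}\label{eq:avg}
(1-\eps)\gamma\int_S^{S'}L(\sigma)^2\,d\sigma\le\iint_\Omega e^{-s}E[X(a,s)]\,da\,ds .
\end{equation}

(i) Let $L=\ln R-K-1$, and choose $R_0$ such that $L>0$ and $(1-\eps)\gamma L^2>(1+\eps)\rho\ln^2R$ for all $R\ge R_0$. Suppose that $W(\tmu,T,p)\le\rho\,\tmu T\ln R$ whenever $\tmu$ and $T$ are both large enough and $1/R\le r\le R$. Let $I(\sigma)$ have length $L$ and center $(\sigma-\ln b)/2$. We can take
\[
\Omega=\{(a,s)\mid S-K\le s\le S'+K,\ |\ln b+2a-s|\le\ln R-1\},
\]
which has area at most $(S'-S+2K)\ln R$.

If $S$ is large, then $a$ and $s-a$ are large throughout $\Omega$. So the rounded values $\tmu=\lceil e^a\rceil$ and $T=\lceil e^{s-a}\rceil$ are large and satisfy $\tmu T\le(1+\eps)e^s$ and $1/R\le r\le R$. Now~\eqref{eq:avg} yields
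\[
(1-\eps)\gamma L^2(S'-S)\le(1+\eps)\rho\,(S'-S+2K)\ln^2R ,
\]
which is false for large $S'$.

(ii) Suppose that $W(\tmu,T,p)\le\rho\,\tmu T\ln(\tmu T)$ for all $\tmu,T\ge e^A$. We may assume that $(1+e^{-A})^2\le1+\eps$. Take $S=K+2A+1$, $I(\sigma)=[A,\sigma-K-A]$, and
\[
\Omega=\{(a,s)\mid a\ge A,\ s-a\ge A,\ s\le S'+K\}.
\]
Again $\tmu T\le(1+\eps)e^s$ on $\Omega$, so~\eqref{eq:avg} yields
\[
(1-\eps)\gamma\int_S^{S'}(\sigma-K-2A)^2\,d\sigma\le(1+\eps)\rho\int_0^{S'+K}s(s+\eps)\,ds .
\]
Both integrals are $(1+o(1))(S')^3/3$ as $S'\to\infty$. This contradicts the choice of $\eps$.
\end{proof}

\subsection{Unknown Success Probability}

For completeness, we also determine the best guarantee that depends on $T^*$ alone. Consider the following sequential mechanism. In round $m=1,2,\dots$, it samples independent $\mu,\tau\in\N$ with $\Pr[\mu\ge x]=\Pr[\tau\ge x]=1/x$ for all $x\in\N$. It then runs $\calA(\mu)$ for $\min\{\mu\tau,Q_m\}$ evaluations, where $Q_m=m\lceil\log(2m)\rceil$. Random heavy-tailed cutoffs for a single algorithm were studied in~\cite{AH25}.

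\begin{theorem}\label{thm:unknown}
Under Assumption~(L), this mechanism has an expected runtime of at most $(\frac12+o(1))\,T^*\ln^2T^*$ as $T^*\to\infty$. Conversely, for every mechanism and every large $T^*$, there are $\tmu,T,p$ with $\tmu T/p=T^*$ and $W(\tmu,T,p)\ge(\frac12-o(1))\,T^*\ln^2T^*$.
\end{theorem}

\begin{proof}
We can write $\mu=\lfloor1/u_1\rfloor$ and $\tau=\lfloor1/u_2\rfloor$ with independent uniform $u_1,u_2\in(0,1]$. Hence $\Pr[\mu\tau>v]\le(1+\ln v)/v$ for $v\ge1$. Given that round $m$ is reached, its expected cost is thus at most
\[
w_m=1+\ln Q_m+\tfrac12\ln^2Q_m=(\tfrac12+o(1))\ln^2m .
\]
The round succeeds with probability at least
\[
p\,\Pr[\tmu\le\mu\le Q_m/T]\,\Pr[\tau\ge T]\ge\frac1{T^*}\Big(1-\frac{\tmu T}{Q_m}\Big).
\]
This is $(1-o(1))/T^*$, uniformly for $m\ge m_0=\lceil T^*/\sqrt{\ln T^*}\rceil$. So the number of rounds is stochastically dominated by a variable $Z$ that is $m_0$ plus a geometric variable, with $E[Z]=(1+o(1))T^*$. The expected runtime is at most $\sum_m\Pr[Z\ge m]\,w_m\le E[Zw_Z]$. Since $\ln Z\le\ln T^*+Z/T^*$ and $E[(Z/T^*)^3]=O(1)$, the upper bound follows.

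For the lower bound, let $\delta=1/\ln T^*$ and
\[
\Gamma=\sum_{x,y\in\N:\ xy\le\delta T^*}\frac1{xy}=(\tfrac12+o(1))\ln^2T^* .
\]
Choose a pair $(x,y)$ from this range with probability $1/(\Gamma xy)$, and let $X$ be the runtime on the threshold heuristic for $(x,y,xy/T^*)$. For $p\le\delta$ we have $1-p\ge e^{-p/(1-\delta)}$. Lemma~\ref{lem:idle} and Jensen's inequality give
\[
\Pr[X>t]\ge\exp\Big(-\frac{\sum_{x,y}E[N_t(x,y)]}{(1-\delta)\Gamma T^*}\Big)\ge\exp\Big(-\frac{t}{(1-\delta)\Gamma T^*}\Big).
\]
Integrating over $t$ gives $E[X]\ge(1-\delta)\Gamma T^*$. So one of the instances has at least this expected runtime.
\end{proof}

\subsection{Specific Runtime Results}

We apply Theorem~\ref{thm:general} to the compact genetic algorithm (cGA) and the univariate marginal distribution algorithm (UMDA), both with the frequency margins $1/n$ and $1-1/n$. The algorithms and benchmarks are defined in~\cite[Section~2]{ZD23}. We use them only through the results quoted below.

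For the cGA, we let $\calA(\mu)$ have the hypothetical population size $2\mu/(1-2/n)$, which ensures the well-behaved frequencies assumed in~\cite{Doe21}. For the UMDA, $\calA(\mu)$ selects $\mu$ out of $\lambda$ samples, where $\lambda/\mu$ is a sufficiently large integer constant.

\begin{theorem}[\cite{Doe21,DLN19,DK21a,DK21b,HS18}]\label{thm:known}
For sufficiently large $n$, the condition of Assumption~(L) holds for $\tmu\le\mu\le2\tmu$ with $p=1/2$ and suitable $\tmu$ and $T$ of the following orders.
\begin{enumerate}
\item $\tmu=\Theta(\sqrt n\log n)$ and $T=\Theta(\sqrt n)$ for the cGA on \textsc{OneMax} and on \textsc{Jump} with jump size $k\le\frac1{20}\ln n-1$ \cite[Theorem~9]{Doe21}, and for the UMDA on \textsc{OneMax} (\cite[Theorem~9]{DLN19} with Markov's inequality).
\item $\tmu=\Theta(n\log n)$ and $T=\Theta(n)$ for the UMDA on \textsc{LeadingOnes}~\cite{DK21a} and on \textsc{DeceptiveLeadingBlocks}~\cite{DK21b}.
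\item $\tmu=\Theta(ne^{4k})$ and $T=\Theta(n^{1.5}\log n)$ for the cGA on \textsc{Jump} with jump size $\ln n\le k=o(n)$ (\cite[Theorem~3.3]{HS18}, as restated in~\cite[Section~1]{Doe21}).
\end{enumerate}
\end{theorem}

The products $\tmu T$ are of order $n\log n$, $n^2\log n$, and $e^{4k}n^{2.5}\log n$, respectively.

\begin{theorem}\label{thm:apps}
In cases (i) and (ii) of Theorem~\ref{thm:known}, the robust smart-restart mechanism has an expected runtime of
\begin{itemize}
\item $O(\tmu T)$ if $b=\Theta(1/\log n)$,
\item $O(\tmu T\log\log n\,(\log\log\log n)^2)$ if $(\log n)^{-c}\le b\le(\log n)^c$ for a constant $c$,
\item $O(\tmu T\log n)$ for every $b>0$.
\end{itemize}
In case (iii), its expected runtime is $O(\tmu T\log n\,(\log\log n)^2)$ for every $b>0$.
\end{theorem}

\begin{proof}
In cases (i) and (ii), we have $r=\Theta(b\log n)$ and $\log(2\tmu T)=O(\log n)$. In case (iii), we have $\log T=O(\log n)$. Theorem~\ref{thm:general} gives all claims.
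\end{proof}

For constant $b$ in cases (i) and (ii), the guarantees of both~\cite{ZD23} and~\cite{Doe21} lose a factor of order $\log n$. In case (iii), the bound~\eqref{eq:old} with the recommended value $b=1/\ln n$ is of order $e^{8k}n^2/\log n$, and the bound of~\cite{Doe21} loses a factor of order $k$.

\section{Conclusion}\label{sec:con}

Under Assumption~(L) with constant $p$, a restart mechanism can keep the benefit of a well-chosen budget factor and still pay only a nearly logarithmic price for a badly chosen one. A counting condition describes all monotone guarantees that are achievable up to constant factors. For fixed and known $p$, randomly shifted geometric population sizes give the optimal leading constant $\gamma(p)$.

The mechanism attaining $\gamma(p)$ keeps several runs in memory, and we do not know the best constant of sequential mechanisms for fixed $p<1$. We also do not know whether a logarithmic loss is unavoidable for a concrete EDA whose probabilistic model the mechanism can inspect. Finally, this work is purely mathematical, and an experimental comparison at practical problem sizes remains to be done.

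\end{document}
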